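# A Short Proof of the Speed of Rational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an infinitely repeated game with finite action sets and observed actions. Sandroni showed, under two auxiliary assumptions, that if true play is absolutely continuous with respect to a player's beliefs, then almost surely her prediction errors over any fixed horizon are $o(t^{-1/2})$ with density one. This paper proves the theorem by one telescoping sum, without martingales and without the auxiliary assumptions.

Key words: Rational Learning, Merging of Opinions, Hellinger Affinity

Journal of Economic Literature classification number: D83.

## 1. Introduction

This paper gives a short proof of the main theorem of Sandroni [97], on how quickly a player in a repeated game learns to predict the play.

Call true play absolutely continuous with respect to a player's beliefs if every event she rules out has true probability zero. Under this condition her predictions eventually become accurate (Blackwell and Dubins [62], Kalai and Lehrer [93]). Sandroni [97, proposition 3] supplied a rate: almost surely, the error over any fixed horizon is $o(t^{-1/2})$ outside a set of periods of density zero. He also assumed that positive one-period probabilities, and the ratios of believed to true one-period probabilities, are bounded away from zero. His proof studies the conditional means and variances of log-likelihood ratios, using martingale results of Freedman [75] and a chain of auxiliary propositions and lemmas. A journal version appeared as Sandroni and Smorodinsky [99]; the comparisons made here are with the discussion paper only.

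The rate follows once the squared errors are known to have a finite sum. For one-period predictions, this summability is contained in the criterion of Kabanov, Liptser and Shiryaev [77], which extends Kakutani [48]. Quoting that criterion would only move the difficulty elsewhere. The simplest earlier proof of summability known to me is Vovk's, which compares two nonnegative supermartingales (see Vovk [09], Shafer and Vovk [19, section 10.7], and Vovk [24, section 5.2]). Solomonoff [78] and Hutter [03] need no martingales, since they bound the expected sum of squared errors by a telescoping sum of relative entropies. However, they assume that beliefs dominate a positive multiple of the truth. Under absolute continuity alone, that expected sum can be infinite.

The idea of this paper is to take the expectation under a different measure: the *common part* of truth and beliefs, that is, the largest measure lying below both. This measure is small enough for the integrated squared errors to be bounded by a telescoping sum. Under absolute continuity it also has the same null sets as the truth, which is all that an almost sure statement requires. The argument is the same for every horizon and uses neither auxiliary assumption.

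The ingredients are classical. The telescoping quantity is the Hellinger affinity used by Kakutani [48], whose decrements underlie the Hellinger process (Jacod and Shiryaev [03, chapter IV]). Inequality (2) below is Le Cam's (see Tsybakov [09, section 2.4]), the common part is familiar from coupling, and the last step is a form of Kronecker's lemma. The contribution is the use of the common part to avoid any study of likelihood ratios along the play. I do not know of an earlier proof that does this.

## 2. The Model

Finitely many players, each with finitely many actions, play a stage game repeatedly and observe all past actions. Let $\Sigma$ be the set of action profiles, and let $\Sigma^t$ be the set of histories of length $t\ge 0$. For a play $w\in\Sigma^\infty$, write $w(t)$ for its first $t$ entries. The cylinder $C(h)$ consists of the plays that begin with $h$. The cylinders of length $t$ generate the algebra $\Im_t$, and all cylinders together generate the $\sigma$-algebra $\Im$. For a measure $m$, abbreviate $m(C(h))$ to $m(h)$.

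A behavior strategy assigns a mixed action to every finite history. Let $f$ be the profile of strategies actually used. Fix a player $i$, and let $f^i$ be the profile she believes is used. Payoffs play no role.

Write $P$ and $Q$ for the distributions of play under $f$ and $f^i$. Write $P_h$ and $Q_h$ for the distributions generated by the continuation strategies after a history $h$. These are defined even when $h$ has probability zero. For all finite histories $h$ and $u$, the concatenation $hu$ satisfies

$$P(hu)=P(h)P_h(u),\qquad Q(hu)=Q(h)Q_h(u). \tag{1}$$

## 3. Main Concepts and Results

The definitions are those of Sandroni [97], in shorter notation.

**Definition 1.** *The prediction error after history $h$, over a horizon of $l\ge1$ periods, is*

$$d_l(h)=\max_{A\in\Im_l}|P_h(A)-Q_h(A)|=\frac12\sum_{u\in\Sigma^l}|P_h(u)-Q_h(u)|.$$

*The error over the whole future is $d_\infty(h)=\sup_{A\in\Im}|P_h(A)-Q_h(A)|$.*

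**Definition 2.** *$P$ is absolutely continuous with respect to $Q$, written $P\ll Q$, if every $Q$-null set in $\Im$ is $P$-null. It is locally absolutely continuous if $Q(h)=0$ implies $P(h)=0$ for every finite history $h$.*

**Definition 3.** *A sequence $x_t$ goes to zero with density one if, for each $\varepsilon>0$,*

$$\frac1N\,\#\{1\le t\le N:\ |x_t|>\varepsilon\}\longrightarrow 0\quad\text{as }N\to\infty.$$

**Definition 4.** *Beliefs and true play merge if $d_\infty(w(t))\to0$ for $P$-almost every $w$. They weakly merge fast, with density one, if for every $l$ and $P$-almost every $w$, the sequence $\sqrt t\,d_l(w(t))$ goes to zero with density one.*

The main result is Sandroni's proposition 3, with its two auxiliary assumptions removed.

**Proposition 1.** *Suppose that $P\ll Q$. Then, for every $l\ge1$,*

$$\sum_{t=0}^\infty d_l(w(t))^2<\infty\qquad\text{for $P$-almost every }w,$$

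*and beliefs and true play weakly merge fast, with density one.*

The proof is in the Appendix.

Sandroni's corollary 1 takes merging as the hypothesis, with local absolute continuity as a standing assumption. It too holds without the auxiliary assumptions.

**Corollary 1.** *Suppose that $P$ is locally absolutely continuous with respect to $Q$, and that beliefs and true play merge. Then they weakly merge fast, with density one.*

The proof is in the Appendix.

To see what is saved, consider how Vovk's argument gives proposition 1. For $l=1$, one builds a third probability measure $R$ whose one-period predictions are the normalized geometric means of those of $P$ and $Q$. Along the play, $R/P$ is a supermartingale under $P$, and $R/Q$ is a supermartingale under $Q$, with suitable conventions for zero denominators. Their product dominates the exponential of the accumulated squared errors. Ville's maximal inequality bounds each of them almost surely under its own measure, and absolute continuity transfers the second bound to $P$. For general $l$, one repeats this for each of the $l$ ways of cutting time into blocks of length $l$.

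That argument and the present one both use inequality (2) and a final counting step. The third process, the two supermartingales, the maximal inequality and the blocks are all replaced here by one definition and one telescoping sum. The definition uses the Radon–Nikodym theorem, but only for convenience, as remark A.1 shows.

Example 1 explains why the proof cannot simply bound the expected sum under $P$.

**Example 1.** *Player 1, the predictor, has a single action. Player 2 has actions $L$ and $R$. Until he first plays $R$, he plays it in period $k$ with probability $1/(k+1)$. Afterwards he plays $L$ forever. Player 1's beliefs are correct with one exception: if the first $R$ comes in period $k$, she expects a fair coin to be used in the next $k$ periods.*

*The true play with $R$ in period $k$ has probability $1/(k(k+1))$ under $P$, and $2^{-k}$ times that under $Q$. These plays carry all of $P$, so $P\ll Q$. Along the $k$-th of them, $\sum_t d_1(w(t))^2=k/4$. The expectation of this sum under $P$ is therefore infinite. The common part discounts the $k$-th play by $2^{-k}$ and gives a finite integral.*

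Example 2, which extends Sandroni's examples 3 and 4, shows that the conclusion is sharp.

**Example 2.** *In the same game, let player 2 always use a fair coin. Take any square-summable sequence $\delta_t\in[0,1/4]$. After $t$ periods, let player 1 give probability $1/2+\delta_t$ to $R$, so that $d_1(w(t))=\delta_t$. For $A\in\Im_T$, the Cauchy–Schwarz inequality gives*

$$P(A)^2\le Q(A)\sum_{h\in\Sigma^T}\frac{P(h)^2}{Q(h)}\le M\,Q(A),\qquad M=\prod_{t\ge0}\frac1{1-4\delta_t^2}<\infty .$$

*The events satisfying $P(A)^2\le MQ(A)$ form a monotone class, so they include all of $\Im$, and $P\ll Q$.*

*The choice $\delta_t=1/(4\sqrt{t+1}\,\log(t+3))$ shows that the exponent $1/2$ cannot be raised. The choice $\delta_t=t^{-1/4}/4$ on positive fourth powers, and $\delta_t=0$ elsewhere, shows that "with density one" cannot be dropped.*

## Appendix

**Proof of Proposition 1.** Fix $l$, and put $a(h)=\sqrt{P(h)Q(h)}$.

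*Step 1: the common part.* Let $\varphi=dP/dQ$ be the Radon–Nikodym derivative, and define

$$\nu(A)=\int_A\min(1,\varphi)\,dQ .$$

Then $\nu\le P$ and $\nu\le Q$, so $\nu(h)\le a(h)$ for every $h$. If $\nu(A)=0$, then $\varphi$ vanishes $Q$-almost everywhere on $A$, so $P(A)=0$.

*Step 2: the telescoping sum.* Fix $h$. Write $d=d_l(h)$ and, for $u\in\Sigma^l$, write $p_u=P_h(u)$ and $q_u=Q_h(u)$. Since $\sum_u\min(p_u,q_u)=1-d$ and $\sum_u\max(p_u,q_u)=1+d$, the Cauchy–Schwarz inequality gives

$$\sum_u\sqrt{p_uq_u}=\sum_u\sqrt{\min(p_u,q_u)\max(p_u,q_u)}\le\sqrt{1-d^2}\le1-\frac{d^2}2. \tag{2}$$

By (1), $a(hu)=a(h)\sqrt{p_uq_u}$. Multiplying (2) by $a(h)$ therefore yields

$$\nu(h)\,d_l(h)^2\le a(h)\,d_l(h)^2\le2\Big(a(h)-\sum_{u\in\Sigma^l}a(hu)\Big).$$

Let $\alpha_t=\sum_{h\in\Sigma^t}a(h)$, which lies in $[0,1]$ because $a(h)\le (P(h)+Q(h))/2$. Summing over all histories of length less than $T$,

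$$\int\sum_{t=0}^{T-1}d_l(w(t))^2\,d\nu(w)\le2\sum_{t=0}^{T-1}(\alpha_t-\alpha_{t+l})\le2\sum_{t=0}^{l-1}\alpha_t\le2l. \tag{3}$$

By monotone convergence, $\sum_t d_l(w(t))^2$ is finite outside a $\nu$-null set. By step 1, that set is $P$-null.

*Step 3: counting.* Fix a play $w$ on which the sum is finite, and fix $\varepsilon>0$. Every $t\le N$ with $\sqrt t\,d_l(w(t))>\varepsilon$ contributes more than $\varepsilon^2/N$ to the sum. Hence, for every $m$,

$$\frac1N\,\#\{1\le t\le N:\ \sqrt t\,d_l(w(t))>\varepsilon\}\le\frac mN+\frac1{\varepsilon^2}\sum_{t>m}d_l(w(t))^2 .$$

Let $N\to\infty$, and then $m\to\infty$.

q.e.d.

**Proof of Corollary 1.** It suffices to show that $P\ll Q$. This implication is due to Kalai and Lehrer [94], and a proof is included for completeness.

Let $Q(A)=0$, and put $A_h=\{w:hw\in A\}$. If $P(h)>0$, then $Q(h)>0$. Since $Q(h)Q_h(A_h)=Q(A\cap C(h))=0$, it follows that $Q_h(A_h)=0$, and so $P_h(A_h)\le d_\infty(h)$. Thus, for every $t$,

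$$P(A)=\sum_{h\in\Sigma^t}P(h)P_h(A_h)\le\int d_\infty(w(t))\,dP(w).$$

The right side tends to zero by merging and bounded convergence.

q.e.d.

**Remark A.1.** The Radon–Nikodym theorem can be avoided by taking the common part at a finite date. Define $\nu_T$ on $\Im_T$ by $\nu_T(h)=\min(P(h),Q(h))$ for $h\in\Sigma^T$, and let $S_T=\sum_{t<T}d_l(w(t))^2$. Step 2 applies unchanged to $\nu_T$, so $\nu_T(S_T>K)\le2l/K$ for every $K>0$.

Split $\{S_T>K\}$ into the union $E$ of its length-$T$ cylinders with $P(h)\le Q(h)$, and the remainder $F$. Then $P(E)+Q(F)\le2l/K$. Put $\omega(\delta)=\sup\{P(A):Q(A)\le\delta\}$ and let $T\to\infty$ to obtain

$$P\Big(\sum_{t\ge0}d_l(w(t))^2>K\Big)\le\frac{2l}K+\omega\Big(\frac{2l}K\Big).$$

If $P\ll Q$, the right side tends to zero as $K\to\infty$. Otherwise there would be $\eta>0$ and events $A_k$ with $Q(A_k)\le2^{-k}$ and $P(A_k)\ge\eta$. Then $\limsup_k A_k$ would be $Q$-null and have $P$-probability at least $\eta$.
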